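# Existence of Regular Synthesis for Lagrange, Mayer, and Bolza Problems with Tame Sufficient Families

Claude

*Autonomous unpublished manuscript*

Boltyanski [2, 3] showed that the Maximum Principle guarantees optimality once the extremals are arranged in a *regular synthesis*. We ask when such a synthesis exists. The control region is compact, the terminal set is closed, and the data are continuous and, on bounded sets, *tame* (definable in an o-minimal structure). We prove that a tame optimal regular synthesis exists if and only if the controllability region is a countable union of tame sets, on each of which optimal processes can be taken from a bounded tame family. Uniqueness of optimal processes, continuity of the optimal cost, and convexity are not assumed. In particular, every linear time-optimal problem with a compact subanalytic control region and a closed subanalytic terminal set has a regular synthesis with analytic cells. Our definition of regular synthesis is wider than the original one: the cells need not form a stratification, and arrival at a nonzero angle is proved only when finitely many control values suffice.

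*Keywords:* Optimization; Regular synthesis; Feedback; Linear controlled object; O-minimal structure

*AMS Math. Classification Index:* Primary: 49N35, 49J15; Secondary: 03C64, 32B20

## 1. SUFFICIENT FAMILIES FOR OPTIMIZATION PROBLEM IN BOLZA FORM

We study the controlled object

$$\dot x=f(x,u),\qquad x\in R^n,\quad u\in U, \tag{1}$$

with a compact control region $U\subset R^r$ and a closed terminal set $M_1\subset R^n$. A *process* consists of a measurable control $u(t)$ and an absolutely continuous solution $x(t)$ of (1), $0\le t\le T$. The duration $T\ge0$ is free. A process with $x(T)\in M_1$ has the cost

$$J=g(x(T))+\int_0^T f^0(x(t),u(t))\,dt. \tag{2}$$

The functions $f,f^0,g$ are continuous. The cases $g\equiv0$ and $f^0\equiv0$ are the problems of Lagrange and Mayer. A fixed terminal moment is included by taking time as one of the coordinates.

Let $G$ be the set of points from which $M_1$ can be reached, and let $-\omega(x)$ be the infimum of (2) over the processes starting at $x\in G$. A process attaining it is *optimal*. We allow a process to pass through $M_1$ without stopping, and put

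$$M=\{x\in M_1:\ \omega(x)=-g(x)\}.$$

The optimal trajectories constructed below stop at their first point in $M$. If $M=M_1$, they therefore run within $G\setminus M_1$, as required in [3]. This is so when $f^0\ge0$ and $g\equiv 0$, and also when the terminal moment is fixed.

The usual way of solving the problem (*cf.* [11, 16]) begins with necessary conditions. They reduce the search to a *sufficient family* of processes depending on finitely many parameters, such as switching moments and initial covectors. Next one tries to assemble a regular synthesis from this family, that is, a feedback $v(x)$ and a partition of $G$ into cells through which the trajectories pass in a definite order. The theorems of [2, 3] apply only after this has been done.

Brunovský proved that it can be done for linear time-optimal problems with a polyhedral control region in general position [4]. He then treated analytic problems under hypotheses that include uniqueness of the controls and a bound on the number of switchings [5]. Sussmann developed the subanalytic method, obtaining bounds on the number of switchings and piecewise analytic feedbacks for further classes of problems [19–21]. In [22] he studied finite-dimensional reduction together with the weaker notion of *presynthesis*, a choice of one trajectory for each initial point (see also [16]).

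A sufficient family gives a presynthesis at once, by minimization over the parameters. But if optimal processes are not unique, the trajectory chosen for $x$ passes through points for which other trajectories have been chosen. Changing to the new trajectory at every moment may produce no motion at all (Example 1). We show that this difficulty can always be overcome for tame families (Theorems 1 and 2). To our knowledge, this general statement is new, and so is its consequence for linear objects with arbitrary compact subanalytic control regions (Theorem 4).

Fix an o-minimal structure on the field of real numbers, and call its definable sets and maps *tame*. Three structures will be used: the semialgebraic sets; $R_{an}$, whose bounded sets are the bounded subanalytic sets; and $R_{an,\exp}$, obtained from $R_{an}$ by adding the exponential function [9]. For these three, *smooth* means analytic. For any other structure it means $C^k$ with a fixed finite $k\ge2$. We need the following facts [7, 9, 10].

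**(T1)** Sets defined from tame sets by first-order formulas are tame. In a tame family of subsets of $R$, each member is a union of a bounded number of points and intervals. In a tame family of functions of one variable, each member is piecewise $C^1$ and monotone, with a bounded number of pieces.

**(T2)** A tame family of nonempty sets has a tame selection. A tame equivalence relation has a tame choice of representatives.

**(T3)** A tame map does not raise dimension, and it lowers dimension if all its nonempty fibers are infinite. Closure preserves dimension. A compact tame set has a tame triangulation compatible with any finite number of tame subsets.

**(T4)** Any finite number of tame subsets of $R^N$ are unions of cells of a smooth *cylindrical decomposition*. This is a finite partition of $R^N$ in which the cylinder over each cell of a cylindrical decomposition of $R^{N-1}$ is divided into graphs of smooth tame functions and the bands determined by them. The cells are connected manifolds, and each projection onto the first several coordinates is a submersion of a cell onto a cell. The domain of a tame map splits into finitely many connected tame manifolds on which the map is smooth. If the map is injective, it can be made an embedding on each of them.

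The last fact is the theorem on Hausdorff limits [8, 12].

**(T5)** Let a tame family of nonempty compact subsets of a ball be parametrized injectively by a tame set of dimension $d$. Then those of its Hausdorff limits which do not belong to it form a tame family with a parameter set of dimension less than $d$.

*Throughout, we assume that $U$ is tame and that $M_1,f,f^0,g$ are tame when $x$ is restricted to any closed ball.*

**DEFINITION 1** A family of processes $x_p(t),u_p(t)$, $0\le t\le T_p$, ending in $M_1$ is a *bounded tame family* if $p$ runs over a tame set, $T_p$ and $x_p(t)$ are bounded, and the functions $T_p$, $x_p(t)$ and

$$c_p(t)=g(x_p(T_p))+\int_t^{T_p}f^0(x_p(s),u_p(s))\,ds$$

are tame in $(p,t)$. A tame set $K\subset G$ is *reducible* if some bounded tame family contains an optimal process for every initial point in $K$.

The family may contain non-optimal processes, and it need not contain all the optimal ones.

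## 2. FROM A FAMILY OF TRAJECTORIES TO A SYNTHESIS

**DEFINITION 2** Let $Z\subset X\subset R^m$. A *synthesis on $X$ with terminal set $Z$* assigns to every $x\in X$ a continuous path $\varphi_x:[0,\tau(x)]\to X$ starting at $x$. It is required that $\varphi_x(t)\in Z$ exactly when $t=\tau(x)$, and that for $y=\varphi_x(t)$

$$\tau(y)=\tau(x)-t,\qquad \varphi_y(s)=\varphi_x(t+s).$$

The synthesis is *tame* if $X$, $\tau$ and $(x,t)\mapsto\varphi_x(t)$ are tame.

Syntheses can be composed. A synthesis on $X$ with terminal set $X'$, followed by a synthesis on $X'$ with terminal set $Z$, is a synthesis on $X$ with terminal set $Z$.

Fix a closed ball in $R^m$ and numbers $L,T$. By a *curve* we mean an $L$-Lipschitz map $\gamma$ of $[0,\infty)$ into the ball which is constant on $[T,\infty)$. With the uniform metric, the curves form a compact space. Put

$$e(\gamma)=\gamma(0),\qquad (s_t\gamma)(s)=\gamma(t+s).$$

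A family of curves is *invariant* if every shift $s_t$, $t\ge0$, maps it into itself. The closure of an invariant family is invariant.

A family $\Gamma=\{\gamma_p\}$ is *tame* if the map $(p,t)\mapsto\gamma_p(t)$ is tame. By (T2) it has an injective parametrization, and two such parametrizations differ by a tame bijection. So the dimension of $\Gamma$, its tame subfamilies and tame maps on it are well defined. Closures of families are always taken in the uniform metric. Applying (T5) to the graphs of the curves over $[0,T]$, we find for nonempty $\Gamma$ that

$$\overline\Gamma\ \text{ is tame},\qquad \dim\partial\Gamma<\dim\Gamma,\quad\text{where }\ \partial\Gamma=\overline\Gamma\setminus\Gamma. \tag{3}$$

**MAIN LEMMA** *Let $\Gamma$ be a compact invariant tame family of curves and $X=e(\Gamma)$. Let $Z$ be a closed tame set containing $\gamma(T)$ for all $\gamma\in\Gamma$. Then there is a tame synthesis on $X\cup Z$ with terminal set $Z$ whose paths are composed of a bounded number of arcs of curves from $\Gamma$.*

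*Proof* If $X\subset Z$, there is nothing to prove. Otherwise we use induction on $k=\dim(X\setminus Z)$. All curves of $\Gamma$ lie in $X$ and reach the closed set $Z$, so $k\ge1$.

*Step 1. The set $X\setminus Z$ is covered by the curves of a tame subfamily of dimension less than $k$.*

By (T2), choose for each $x\in X\setminus Z$ a curve $\gamma_x\in\Gamma$ starting at $x$. These curves form a tame family $S$ of dimension $k$, and $\partial S\subset\Gamma$ has dimension less than $k$. Triangulate $X$ compatibly with $X\cap Z$ and $e(\partial S)$. The open $k$-simplices lying in $X\setminus Z$ are open subsets of $X$, and they do not meet $e(\partial S)$. Let $Y$ be the remaining part of $X\setminus Z$, so that $\dim Y<k$. The family

$$B=\partial S\cup\{\gamma_x:\ x\in Y\}$$

has dimension less than $k$. We claim that every $y\in X\setminus Z$ lies on a curve from $B$.

Suppose that $y$ does not. Then $y$ belongs to one of the open $k$-simplices, say $C$. The map $x\mapsto\gamma_x$ is continuous on $C$. Indeed, if $x_i\to x\in C$, then any limit of the curves $\gamma_{x_i}$ starts at $x\notin e(\partial S)$. Hence it belongs to $S$ and equals $\gamma_x$.

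The set

$$C_y=\{x\in C:\ \gamma_x\text{ passes through }y\}$$

is compact. To see this, take $x_i\in C_y$ and pass to a subsequence with $\gamma_{x_i}\to\gamma$. The curve $\gamma$ passes through $y$, so $\gamma\notin B$. Therefore $\gamma=\gamma_x$, where $x=\lim x_i$ lies in an open $k$-simplex of $X\setminus Z$. That simplex is open in $X$, so it is $C$, and $x\in C_y$.

Identify $C$ with $R^k$, and take a closed ball $D\subset C$ containing $C_y$ in its interior. Note that $y\in C_y$. Let $\pi$ be the continuous map of $X$ to the sphere $S^k=C\cup\{\infty\}$ which is the identity on $C$ and sends $X\setminus C$ to $\infty$. Then

$$x\mapsto\pi(\gamma_x(t)),\qquad 0\le t\le T,$$

is a homotopy of maps of pairs $(D,\operatorname{bd}D)\to(S^k,S^k\setminus\{y\})$. For $t=0$ it is the inclusion, whose degree over $y$ is $1$. For $t=T$ it is the constant map $\infty$, whose degree is $0$. This contradiction proves the claim.

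Let $\Gamma'$ be the closure of the family of all shifts of curves from $B$. It is compact, invariant and tame, and

$$\Gamma'\subset\Gamma,\qquad \dim\Gamma'\le k,\qquad e(\Gamma')\cup Z=X\cup Z.$$

*Step 2. A filtration of $\Gamma'$.*

By (T3), the points at which infinitely many curves of $\Gamma'$ start form a tame set of dimension less than $k$. The other fibers of $e|_{\Gamma'}$ have bounded cardinality, by (T4). Using (T2) repeatedly, we split $\Gamma'$ into tame parts $A_1,\dots,A_q$ such that, for each $i$, either $e$ is injective on $A_i$ or $\dim e(A_i)<k$.

For $\gamma\in\Gamma'$, write down in order the numbers of the parts visited by $s_t\gamma$ as $t$ grows from $0$. By (T1), we get a word of bounded length. The word of $s_t\gamma$ is a final segment of the word of $\gamma$. List the words which occur in order of nondecreasing length, and let $E_1,\dots,E_N$ be the corresponding tame classes of curves. Each $E_j$ lies in one of the $A_i$, and each union $E_1\cup\dots\cup E_j$ is invariant.

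By (3), the family $\Delta=\partial E_1\cup\dots\cup\partial E_N$ has dimension less than $k$. Let $\Delta'$ consist of the curves $\gamma$ such that $s_t\gamma\in\Delta$ for all sufficiently small $t\ge0$. The map $(\gamma,t)\mapsto s_t\gamma$ on $\Delta'\times(0,\infty)$ has infinite fibers, since $(\gamma,t)$ and $(s_a\gamma,t-a)$ have the same image for small $a>0$. So its image has dimension less than $k$. Let $\Gamma_0$ be the closure of this image. It is invariant, contains $\Delta'$, and has dimension less than $k$.

For $0\le j\le N$, put

$$\Gamma_j=\Gamma_0\cup\overline{E_1}\cup\dots\cup\overline{E_j},\qquad Z_j=Z\cup e(\Gamma_j),$$

and let $Z_{-1}=Z$. The families $\Gamma_j$ are compact, invariant and tame. The sets $Z_j$ are closed, and $Z_N=X\cup Z$.

*Step 3. Construction of the synthesis.*

It suffices to construct, for each $j$, a synthesis of the required kind on $Z_j$ with terminal set $Z_{j-1}$, and to compose them. If $j=0$ or $\dim e(E_j)<k$, then $\dim(e(\Gamma_j)\setminus Z_{j-1})<k$. In this case the induction hypothesis applies to $\Gamma_j$ and $Z_{j-1}$.

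In the remaining case, $e$ is injective on $E_j$. Let $\gamma\in\Gamma_j$ start outside $Z_{j-1}$, and let $\theta>0$ be the first moment at which it reaches $Z_{j-1}$. We assert that

$$s_t\gamma\in E_j\qquad\text{for }0<t<\theta. \tag{4}$$

For $t<\theta$ we have $s_t\gamma\notin\Gamma_{j-1}$, and hence $s_t\gamma\in\overline{E_j}$. If $s_t\gamma$ belonged to $\partial E_j$ on a whole interval of such $t$, some of these shifts would belong to $\Delta'\subset\Gamma_{j-1}$, which is impossible. Thus $s_t\gamma\in E_j$ for arbitrarily small $t>0$. By invariance, $s_t\gamma\in E_1\cup\dots\cup E_j$ for all $t>0$. Since $E_1,\dots,E_{j-1}\subset\Gamma_{j-1}$, this gives (4).

Now let $x\in Z_j\setminus Z_{j-1}$. If a curve of $E_j$ starts at $x$, assign this unique curve to $x$. Otherwise assign to $x$, by (T2), some curve of $\Gamma_j$ starting there. Follow the assigned curve $\gamma$ until it reaches $Z_{j-1}$. By (4), the curve assigned to an intermediate point $\gamma(t)$ is $s_t\gamma$. So we have a tame synthesis. ■

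The idea of ordering finitely many regions by priority, used in Steps 2 and 3, is familiar from constructions of feedback in [19] and [1]. Step 1 is what allows us to use it when a continuum of trajectories passes through every point.

**THEOREM 1** *Let $G$ be the union of reducible sets $K_1,K_2,\dots$. Then there exist a synthesis $\varphi$ on $G$ with terminal set $M$ and a function $v:G\setminus M\to U$ such that*

(i) *for every $x\in G$, the path $\varphi_x(t)$ is an optimal trajectory with the right-continuous control $v(\varphi_x(t))$;*

(ii) *there are increasing tame sets $G_j\supset K_j$ in $G$, which the paths do not leave, such that $\varphi,\tau,v,\omega$ are tame and bounded on each $G_j$.*

*If the controls of all the given families take values in one finite set $U_0$, then $v$ can be chosen with values in $U_0$.*

*Proof* We work in the space of points $y=(x,c)\in R^{n+1}$. Put

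$$Z^*=\{(x,g(x)):x\in M_1\},\qquad F(y)=\{(f(x,u),-f^0(x,u)):u\in U\}.$$

Lift each process of the given families to the curve $(x_p(t),c_p(t))$, continued as a constant for $t\ge T_p$. Let $\Gamma^j$ be the closure of the family of all shifts of the lifts from the first $j$ families. It is compact, invariant and tame, and its curves end in the closed set $Z^*$. We claim that every $\gamma\in\Gamma^j$ satisfies

$$\dot\gamma(t+0)\in F(\gamma(t))\qquad\text{whenever }\gamma(t)\notin Z^*. \tag{5}$$

Indeed, let $\gamma$ be the limit of shifted lifts $\gamma_i$. By (T1), the right derivatives of the $\gamma_i$ have uniformly bounded variation. By Helly's theorem a subsequence of them converges pointwise, and its limit equals $\dot\gamma$ almost everywhere. Since $Z^*$ and the graph of $F$ are closed, (5) holds for almost all $t$. The curve $\gamma$ is tame and Lipschitz, so its right derivative is right-continuous. Hence (5) holds for all $t$. Convexity of $F(y)$ has not been used.

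Put $X_0=\emptyset$ and $X_j=e(\Gamma^j)$. Apply the Main Lemma to $\Gamma^j$ with $Z=X_{j-1}\cup(X_j\cap Z^*)$, and compose the result with the synthesis already constructed on $X_{j-1}$. We obtain a synthesis on $\bigcup X_j$ whose paths stop on reaching $Z^*$. It is tame and bounded on each $X_j$.

By (5) and (T2), we can choose $\hat v(y)\in U$, tamely on each $X_j\setminus Z^*$, so that the initial velocity of the path from $y=(x,c)$ is $(f,-f^0)(x,\hat v(y))$. Replace $\hat v(y)$ by the limit of $\hat v$ along this path as $t\downarrow0$. The limit exists by (T1) and gives the same velocity. The new function is right-continuous along the paths.

Thus the path from $(x,c)$ is the lift of a process of cost $c$. For $x\in K_j$, the point $(x,-\omega(x))$ belongs to $X_j$, and its path is the lift of an optimal process. Every final part of an optimal process is optimal, so this path stays on the graph of $-\omega$. Projecting the graph to $G$, we obtain the synthesis $\varphi$ and the function $v(x)=\hat v(x,-\omega(x))$.

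On $K_j$, the function $-\omega$ is the minimum of the cost over a tame family, so it is tame. Hence the union of the paths starting on its graph over $K_1\cup\dots\cup K_j$ is a bounded tame part of the graph. Its projection is the required set $G_j$.

For the last assertion, define $F$ with $U_0$ in place of $U$. ■

*Remark* Any given optimal process which has a tame lift, has no self-intersections, and meets $M$ only at its end can be made one of the paths. Add it to the first family and take its lift as $X_0$. The proof also remains valid under a closed phase constraint, since limits and concatenations respect it.

## 3. REGULAR SYNTHESIS

Suppose that the paths of a synthesis on $G'\subset G$, with terminal set $M\cap G'$, are trajectories of the equation

$$\dot x=f(x,v(x)). \tag{6}$$

Following [3], we call them *indicated*.

**DEFINITION 3** The synthesis is *regular* if $G'$ is partitioned into finitely or countably many *cells* with the following properties.

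(A) Each cell is a connected tame smooth manifold. The indicated processes starting in it form a bounded tame family, and their duration and cost are smooth on it. The set $M\cap G'$ is a union of cells, called *terminal*. On every other cell, $v(x)$ and $f(x,v(x))$ are smooth.

(B) Every nonterminal cell has the first or the second type. Those of dimension $n$ have the first type, and those of dimension $0$ have the second.

(C) If $\sigma$ has the first type, the field (6) is tangent to it. The indicated trajectory from $x\in\sigma$ stays in $\sigma$ for $0\le t<\theta(x)$ and then arrives at a point $\xi(x)\notin\sigma$. The function $\theta$ is smooth, and $\xi$ is a submersion of $\sigma$ onto a manifold $\Pi(\sigma)$ which lies in one cell and has $\dim\Pi(\sigma)<\dim\sigma$.

If $\sigma$ has the second type, there is a smooth function $\theta>0$ on it such that $(x,t)\mapsto\varphi_x(t)$, $0<t<\theta(x)$, is a diffeomorphism onto a manifold $\Sigma(\sigma)$ of dimension $\dim\sigma+1$. This manifold lies in one cell of the first type. The point $\xi(x)=\varphi_x(\theta(x))$ depends smoothly on $x$ and lies in one cell.

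(D) Each indicated trajectory changes its cell only finitely many times.

The partition is *exact* if it is finite and all $\Pi(\sigma)$, $\Sigma(\sigma)$ are themselves cells. The synthesis is *optimal* if all indicated processes are optimal.

Let us compare this with Definition 2 of [3]. We add tameness and use no exceptional set $N$. The Maximum Principle is replaced by optimality itself, and neither openness of $G$ nor continuity of the cost is required. Three geometric requirements are weakened.

1. The union of the cells of dimension at most $i$ need not be closed or consist of curved polyhedra. We do not assert that the cells form a stratification.

2. For an infinite partition, $\Pi(\sigma)$ and $\Sigma(\sigma)$ may be parts of cells. An exact partition will be obtained on each $G_j$.

3. We do not require that $\dim\Pi(\sigma)=\dim\sigma-1$, that the angle of arrival be nonzero, or that $v$ be smooth on $\sigma\cup\Sigma(\sigma)$. The first of these is already impossible in Example 2. All three are recovered in Theorem 3.

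Smoothness of $\theta$ and $\xi$, which is deduced in [3] from the nonzero angle, is retained in all cases.

## 4. NECESSARY AND SUFFICIENT CONDITION FOR EXISTENCE OF REGULAR SYNTHESIS

**THEOREM 2** *Under the assumptions of Section 1, an optimal regular synthesis on $G$ (in the sense of Definition 3) exists if and only if $G$ is the union of countably many reducible sets $K_j$. In that case the synthesis can be chosen so that each $K_j$ meets only finitely many cells. Moreover, each $K_j$ lies in a tame set $G_j$ on which the same synthesis has an exact partition.*

*Proof* The cells of an optimal regular synthesis are reducible by (A). This proves necessity.

For sufficiency, take the synthesis of Theorem 1. The main part of the proof is the following assertion.

*Every finite tame partition $\mathcal Q$ of $X=G_j$ has an exact refinement satisfying* (A)–(D).

Split $X\setminus M$ into finitely many connected tame manifolds, called *pieces*, on which $v(x)$ and $f(x,v(x))$ are smooth. For $x\in X\setminus M$, let $Q(x)$ be the piece containing $\varphi_x(t)$ for all small $t>0$. It exists by (T1). Put

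$$h(x)=\sup\{t\le\tau(x):\ \varphi_x(s)\in Q(x)\text{ for }0<s<t\},\qquad p(x)=\varphi_x(h(x)).$$

For $y=\varphi_x(t)$ with $0\le t<h(x)$, we have $Q(y)=Q(x)$, $h(y)=h(x)-t$ and $p(y)=p(x)$.

Call $x$ and $x'$ equivalent if

$$\varphi_x(h(x)-s)=\varphi_{x'}(h(x')-s) \tag{7}$$

for all small $s\ge0$. This is a tame equivalence relation, and we call its classes *threads*.

Let $x,x'$ be equivalent and $h(x')\le h(x)$. Then $Q(x)=Q(x')$, and the field (6) is locally Lipschitz on this piece. By uniqueness of solutions, (7) holds for all $s<h(x')$, and by continuity it holds for $s=h(x')$. So $x'=\varphi_x(h(x)-h(x'))$. Consequently $h$ maps each thread bijectively onto an interval $(0,\beta)$ or $(0,\beta]$. The indicated motion follows the thread, with $h$ decreasing at unit speed, and arrives at $p(x)$.

Define the *depth* by $d(x)=0$ on $M\cap X$ and $d(x)=d(p(x))+1$ elsewhere. The points $p(x),p(p(x)),\dots$ are reached at distinct moments. At each of these moments either the trajectory ends, or the piece containing it is not locally constant. By (T1), the depth is therefore finite and bounded.

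Choose tamely a representative $\ell(x)$ of the thread of $x$. Define the *code* of a point by induction on its depth:

$$\kappa(x)=x\quad\text{if }d(x)=0,\qquad \kappa(x)=\big(\kappa(p(x)),\,\ell(x),\,h(x)\big)\quad\text{if }d(x)>0.$$

Since $\ell(x)$ and $h(x)$ determine $x$, the code maps the points of depth $m$ bijectively onto a tame set $C_m\subset R^{n_m}$, where $n_m=n+m(n+1)$.

By (T4), split each $C_m$ into finitely many manifolds with three properties: $\kappa^{-1}$ is a smooth embedding on each of them; its image lies in one member of $\mathcal Q$; and $\tau$, $\omega$ and (for $m>0$) $v$, $f(x,v(x))$ are smooth on the image. These properties pass to submanifolds.

Now take one cylindrical decomposition of the largest space $R^{n_m}$, compatible with the cylinders over all these manifolds. It induces a decomposition of every $C_m$. The images of its cells under $\kappa^{-1}$ are our cells. They refine $\mathcal Q$ and satisfy (A). Condition (D) follows from (T1).

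To verify (C), let $m>0$ and consider the cells of $C_m$ over one cell $B\subset R^{n_m-1}$. The points $b\in B$ correspond to threads, and the fiber of $C_m$ over $b$ is an interval $(0,\beta)$ or $(0,\beta]$. So there are smooth functions

$$0=a_0<a_1<a_2<\dots$$

on $B$, finite in number, such that these cells are bands $a_i<h<a_{i+1}$ with $i\ge0$ and graphs $h=a_i$ with $i\ge1$. We give the bands the first type and the graphs the second type.

On the band $a_i<h<a_{i+1}$, the motion is $\dot b=0$, $\dot h=-1$, and $\theta=h-a_i(b)$. If $i\ge1$, the exit point has the code $(b,a_i(b))$. If $i=0$, the exit point is $p(x)$, and its code is the projection of $b$ to $R^{n_{m-1}}$. In both cases $\xi$ is a submersion onto a whole cell, of dimension at most $\dim B$.

For the graph $\sigma$ given by $h=a_i$, take as $\Sigma(\sigma)$ the band $a_{i-1}<h<a_i$, with $\theta=a_i-a_{i-1}$. This proves (C) and exactness. A band has positive dimension, and a graph has dimension $\dim\Sigma(\sigma)-1<n$. This gives (B), and the assertion is proved.

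To finish the proof, construct exact partitions $\mathcal P_j$ of $G_j$ successively, so that $\mathcal P_j$ refines $\mathcal P_{j-1}\cup\{G_j\setminus G_{j-1}\}$; here $G_0=\emptyset$. As the cells of $G$, take for every $j$ the cells of $\mathcal P_j$ lying in $G_j\setminus G_{j-1}$. Then $G_j$ consists of finitely many of them.

Each cell of each $\mathcal P_j$ lies in one cell of $G$. If the former has the first type, so has the latter, because it contains arcs of indicated trajectories. Hence (A)–(D) hold on $G$. ■

**THEOREM 3** *Suppose in addition that $f$ is continuously differentiable in $x$, and that the families for the sets $K_j$ use controls with values in one finite set $U_0$. Then the synthesis and the partitions of Theorem 2 can be chosen so that*

(i) *$v$ is constant on each nonterminal cell and on each set $\sigma\cup\Sigma(\sigma)$;*

(ii) *for each cell $\sigma$ of the first type, $\dim\Pi(\sigma)=\dim\sigma-1$, and the velocity of arrival is nowhere tangent to $\Pi(\sigma)$.*

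*Proof* Take $v$ with values in $U_0$, and keep the previous notation. The function $v$ is constant on each piece and on each cell. By right-continuity it is constant on each thread. This gives (i).

For $u\in U_0$, put $f_u=f(\cdot,u)$ and $Y_u=\{p(x):v(x)=u\}$. The set $Y_u$ contains no integral curve $y(t)$, $|t|<\varepsilon$, of $f_u$. Indeed, $y(0)\in Y_u$ implies, by uniqueness of solutions, that $h(y(-s))=s$ for all small $s>0$. Likewise, $y(-s)\in Y_u$ implies $h(y(-s-s'))=s'$ for all small $s'>0$. The two statements are incompatible.

Hence on any tame manifold in $Y_u$, the points where $f_u$ is tangent to it form a relatively closed tame set without interior, and so a set of smaller dimension. By induction on dimension, $Y_u$ splits into finitely many tame manifolds to which $f_u$ is nowhere tangent. Make $\mathcal Q$ compatible with all these manifolds, for all $u\in U_0$.

Consider the cells over a base $B$, and let $u$ be the value of $v$ on them. The cell $\Pi_0$ at which the lowest band arrives lies in one of the chosen manifolds of $Y_u$. So $f_u$ is nowhere tangent to $\Pi_0$. A thread is determined by $u$ and by its point $p$. Therefore the submersion $B\to\Pi_0$ is injective, and it is a diffeomorphism. This proves the statement on dimensions.

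Finally, let $\Phi_t$ be the flow of $f_u$. The graph cells over $B$ are the images of $\Pi_0$ under the maps $y\mapsto\Phi_{-a_i(y)}(y)$. Their tangent vectors have the form

$$D\Phi_{-a_i(y)}\big(\eta-da_i(\eta)f_u(y)\big),\qquad \eta\in T_y\Pi_0,$$

while the velocity at the same point is $D\Phi_{-a_i(y)}f_u(y)$. Equality would make $\eta$ proportional to $f_u(y)$. Then $\eta=0$ and $f_u(y)=0$, which is excluded. ■

## 5. LINEAR AND ANALYTIC CONTROLLED OBJECTS

For linear objects, reducibility can be proved outright. Let

$$f(x,u)=Ax+b(u),\qquad f^0(x,u)=\langle a,x\rangle+b^0(u). \tag{8}$$

**THEOREM 4** *Let $U$ be compact and $M_1$ closed, both subanalytic. Let $b,b^0,g$ be continuous and subanalytic. Assume that for every $j$ the processes leading from the ball $|x|\le j$ to $M_1$ with cost at most $j$ have bounded durations. Then the problem* (1), (2), (8) *has an optimal regular synthesis on $G$. Its cells are analytic and tame in $R_{an,\exp}$, and each set*

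$$K_j=\{x\in G:\ |x|\le j,\ -\omega(x)\le j\}$$

*meets only finitely many of them.*

*If $U$ is a convex polyhedron and $b,b^0$ are affine, then the cells can be taken subanalytic, with $v$ taking its values at the vertices, and the conclusions of Theorem 3 hold.*

The assumption on durations holds for every time-optimal problem and for every problem with a fixed terminal moment. No controllability or general position is required, and $U$ and $M_1$ need not be convex. The polyhedral case is the one closest to [4, 21].

*Proof* We use three known results.

(a) If $q:[0,T]\times U\to R^m$ is continuous, then the set $\mathcal R(T)$ of integrals $\int_0^Tq(t,u(t))\,dt$ over all measurable controls is compact and convex [14, 15].

(b) Given $k$ finite nonatomic measures on an interval and $\lambda\in[0,1]$, there is a union of at most $k$ intervals which carries the fraction $\lambda$ of each measure [18].

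(c) If a bounded function $w(p,s)$, $0\le s\le T$, is tame in $R_{an}$, then $\int_0^tw(p,s)\,ds$ is tame in $R_{an,\exp}$ as a function of $(p,t)$ [6].

Add the coordinate $x^0$ with $\dot x^0=f^0$ and $x^0(0)=0$. The vector $y=(x^0,x)\in R^m$, $m=n+1$, satisfies a linear equation $\dot y=\hat Ay+\hat b(u)$. Thus

$$y(t)=e^{t\hat A}\Big(y(0)+\int_0^tq(s,u(s))\,ds\Big),\qquad q(s,u)=e^{-s\hat A}\hat b(u). \tag{9}$$

Let $T_j$ be the assumed bound on durations. The compact set $\mathcal R(T)$ depends continuously on $T$. So, for a fixed initial point, the pairs $(T,y(T))$ with $T\le T_j$ form a compact set. It follows that an optimal process exists for every $x\in G$. For $x\in K_j$ its duration is at most $T_j$.

We now use Olech's lexicographic controls [15]. For an orthonormal basis $\Psi=(\psi_1,\dots,\psi_m)$ and $t\le T_j$, let $u_\Psi(t)$ maximize the vector

$$\big(\langle\psi_1,q(t,u)\rangle,\dots,\langle\psi_m,q(t,u)\rangle\big)$$

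over $u\in U$ in the lexicographic order. By (T2), we may take $u_\Psi(t)$ tame in $R_{an}$ as a function of $(\Psi,t)$. Integration preserves the lexicographic order, so $u_\Psi$ gives the lexicographic maximum of $\mathcal R(T)$ in the basis $\Psi$.

Every extreme point of $\mathcal R(T)$ is such a maximum. To find the basis, take a supporting hyperplane at the point, then a supporting hyperplane of the resulting face within the first hyperplane, and so on. By Carathéodory's theorem, every point of $\mathcal R(T)$ is therefore a convex combination of the integrals given by $m+1$ controls $u_\Psi$.

A convex combination of the integrals given by two controls $u',u''$ can be realized by switching between them at most $4m$ times. For this, apply (b) to the positive and negative parts of the components of $q(t,u'(t))-q(t,u''(t))$. Doing so $m$ times, we realize any point of $\mathcal R(T)$ by a control which coincides with some $u_\Psi$ on each of at most $4m^2+1$ intervals.

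These controls, parametrized by the bases, the switching moments and $T\le T_j$, form a family tame in $R_{an}$. By (9) and (c), the corresponding processes from the ball $|x|\le j$ to $M_1$ form a bounded family tame in $R_{an,\exp}$. It contains an optimal process for each $x\in K_j$. Moreover, $K_j$ is the set of initial points of its members of cost at most $j$, so $K_j$ is tame. Hence $K_j$ is reducible, and Theorem 2 applies.

In the polyhedral case, choose $u_\Psi(t)$ among the vertices. By (T1), the controls then have a bounded number of switchings. The trajectories are piecewise analytic functions of time, the initial point and the switching moments, and they form a family tame in $R_{an}$. So Theorems 2 and 3 apply in this structure. ■

For nonlinear objects, the Maximum Principle typically produces arcs of the following kind. A *mode* consists of a compact subanalytic set $D\subset R^n\times R^s$ and maps $w(x,\psi)$, $\chi(x,\psi)$ analytic near $D$, with $w(D)\subset U$. An *arc* of this mode is a process with control $w(x(t),\psi(t))$, where

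$$\dot x=f(x,w(x,\psi)),\qquad\dot\psi=\chi(x,\psi),\qquad (x(t),\psi(t))\in D. \tag{10}$$

Constant controls give examples. So do regular or singular controls that depend analytically on the state and the covector.

**THEOREM 5** *Let $f,f^0$ be analytic and $U,M_1,g$ subanalytic. Let $G$ be a countable union of bounded subanalytic sets $K_j$. Suppose that for every $j$ there are finitely many modes and a number $N_j$ such that each $x\in K_j$ has an optimal process of duration at most $N_j$, composed of at most $N_j$ arcs of these modes. Then an optimal regular synthesis exists on $G$. Its cells are analytic and subanalytic, and each $K_j$ meets only finitely many of them.*

*Proof* For each mode there is $\delta>0$ such that the flow of (10), together with the integral of $f^0$, is analytic near $D\times[0,\delta]$. Staying in $D$ is a first-order condition. Hence the arcs of duration at most $\delta$ form a family tame in $R_{an}$.

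Each process in the hypothesis is a concatenation of a bounded number of such short arcs. The concatenations of at most this number of them which start in $K_j$ and end in $M_1$ form a bounded tame family. Thus $K_j$ is reducible, and Theorem 2 applies. ■

Bounds of the kind needed here are proved, for instance, in [20]. Such results often say only that *some* optimal process has few switchings, and this is all that Theorem 5 asks.

## 6. EXAMPLES

*Example 1* Take the time-optimal problem

$$\dot x^1=u^1,\quad\dot x^2=u^2,\quad |u^1|\le1,\ |u^2|\le1,\qquad M_1=\{0\},$$

which is not in general position. In the sector $|x^2|<x^1$, the optimal time is $x^1$. For $x^2\ge0$, choose the control $(-1,-1)$ until the lower side of the sector is reached, and then follow this side. For $x^2<0$, choose $(-1,1)$ until the upper side is reached, and then follow it.

We get a semialgebraic family of optimal processes with one switching. Its initial controls define the feedback $v^2=-1$ for $x^2\ge0$ and $v^2=1$ for $x^2<0$. With this feedback, equation (6) has no solution starting on the positive $x^1$-axis. Indeed, $|x^2|$ cannot grow, while $\dot x^2=0$ is not allowed. Thus even a very simple presynthesis has to be rearranged. Here it is enough to use the first rule in the whole sector.

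*Example 2* Let $\dot x=u$ in $R^2$, with $|u|\le1$ and $M_1=\{0\}$. The time-optimal trajectories are the rays. Finitely many tame cells of dimension at most $1$ can contain the final segments of only finitely many rays. So, if the partition is finite near the origin, some two-dimensional cell has $\Pi(\sigma)=\{0\}$. Hence the equality $\dim\Pi(\sigma)=\dim\sigma-1$ cannot be added to Theorem 4 for curved control regions.

*Example 3* A point in the plane is to be brought to rest at the origin in the shortest time by a bounded force:

$$\ddot z=u,\qquad z\in R^2,\quad|u|\le1.$$

The set $\{\omega\ge-1\}\subset R^4$ consists of the points $\big(\int_0^1tu\,dt,\,-\int_0^1u\,dt\big)$. At the covector $((0,1),(-\varepsilon,0))$, $\varepsilon>0$, its support function equals

$$\int_0^1\sqrt{\varepsilon^2+t^2}\,dt=\frac12\sqrt{1+\varepsilon^2}+\frac{\varepsilon^2}2\ln\frac{1+\sqrt{1+\varepsilon^2}}{\varepsilon}.$$

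Because of the term $\varepsilon^2\ln\varepsilon$, this function has no Puiseux expansion at $0$. So $\omega$ is not subanalytic (see [13] for the failure of subanalyticity in control problems), and the structure $R_{an}$ would not suffice in Theorem 4. Nevertheless, the theorem gives a regular synthesis with analytic cells. It does so as well for the time-and-fuel cost $f^0=1+|u|$, and for any closed subanalytic terminal set.

*Example 4* Let $U$ be finite and $M_1$ closed and semialgebraic. Take the time-optimal problem for the nonlinear object

$$\dot x=b(u),\qquad\dot z=B(u)x+c(u),\qquad z\in R^m.$$

We use an argument of Stoll [17]. In a piecewise constant control, vary the lengths of the intervals carrying one value of $u$, keeping their sum and all other lengths fixed. Then $x(T)$ does not change. The point $z(T)$ is an affine function of these lengths, because the terms quadratic in them depend only on their sum.

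Keeping the end point fixed thus imposes $m+1$ linear equations. They have a nonnegative solution with at most $m+1$ nonzero lengths. Treating the values of $u$ in turn, we reach the same point in the same time with at most $(m+1)|U|$ arcs. By density and compactness, the same holds for every measurable control, and optimal processes exist.

The points of a given ball that can reach $M_1$ within a given time therefore form a reducible semialgebraic set. Theorems 2 and 3 give a regular synthesis with semialgebraic cells and nonzero angles of arrival, although the optimal processes may be far from unique.

*Example 5* In Fuller's problem (see [16]),

$$\dot x^1=x^2,\quad\dot x^2=u,\quad|u|\le1,\qquad f^0=(x^1)^2,\quad g\equiv0,\quad M_1=\{0\},$$

the optimal feedback is semialgebraic. But every optimal trajectory starting outside the origin has infinitely many switchings. By (T1), it is not tame in any o-minimal structure, and by Theorem 2 there is no optimal regular synthesis. Thus neither linear dynamics alone nor a tame optimal feedback can replace the tame family of trajectories.
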